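# Integral Line-of-Sight Path Following of Magnetic Helical Microswimmers up to the Step-Out Limit with Arbitrary Integral Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mohammadi and Spong proposed a saturated integral line-of-sight (ILOS) controller for helical microswimmers. They proved stability of the planar, unsaturated loop under a matrix inequality on the gains. We show that, on their kinematic model, the saturated loop is stable for all gains. It is globally asymptotically stable for every constant cross-track drift below the step-out speed, and input-to-state stable for time-varying drifts that stay uniformly below that speed. No controller tolerates more. A matrix-valued integral gain extends the result to lines in three dimensions. For constant forces and moderately orientation-dependent drag, we find the exact drift threshold of the law, using one additional adaptive gain in three dimensions. On spatial curves, for suitable gains and starting points within the minimal radius of curvature, the ultimate error is of first order in the look-ahead distance. It is of second order if the drift is Lipschitz and independent of orientation.

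## 1 Introduction

A magnetic helical microswimmer is propelled by a rotating field. It follows that field only up to the step-out frequency, which caps its swimming speed. Its weight and the ambient flow push it off course, and the effect of the weight depends on its orientation [2]. A path following controller should reject these effects within the speed cap, preferably without knowing them.

Mohammadi and Spong [1] combine an ILOS reference vector field with an optimal decision strategy (ODS), which selects the closest admissible input. Their stability result, Proposition 4.3 in [1], gives global exponential stability and input-to-state stability (ISS) of the planar cross-track dynamics. It requires a matrix inequality on the gains and a leaky integrator. It also omits the saturation and treats the drift as independent of the input. We show in Section 5 that the matrix inequality fails for the gains simulated in [1].

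The ILOS integrator is due to Børhaug, Pavlov and Pettersen [3]. For marine vehicles in constant currents, Caharija *et al.* [4] prove global asymptotic stability under explicit gain bounds, and Wiig *et al.* [5] prove semiglobal exponential stability. These works include inertial dynamics, which a microswimmer lacks and which we do not treat. Adaptive line-of-sight laws [6, 7] are semiglobally exponentially stable in three dimensions for all positive gains, but the analysis treats the crab angles as constant. Under a constant drift those angles change with the heading. For general spatial curves, [7] obtains a local result.

Schmidt-Didlaukies *et al.* [8] give an ILOS design for curved paths with ISS and anti-windup guarantees. We know that work only through its citation in [7], and claim no priority for these properties as such. For helical robots, Qi *et al.* [9] address flow and saturation by sliding mode control with a disturbance observer. To our knowledge, no earlier result establishes stability of the saturated ILOS loop for all gains and for the whole range of rejectable drifts.

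**Contributions of the paper.** Let $U$ be the swimming speed at step-out.

1. For the model of [1], we prove a global ISS estimate with linear gain for the saturated loop (Theorem 4.6). It holds for all gains, including zero leakage, in two and three dimensions. The only requirement is that the cross-track drift be bounded by a constant less than $U$. This requirement is necessary for every controller (Proposition 4.8). In the plane, the controller is exactly that of [1].
2. We allow a drag term that depends on orientation, of size at most $U/2$ and less than the smallest commanded swimming speed. For constant forces and flow, we find the drift threshold separating global convergence from the existence of escaping solutions (Theorems 4.6 and 4.9, Proposition 4.8). The general three-dimensional case uses an adaptive gain.
3. For spatial curves, we bound the error explicitly inside the tube set by the curvature. We obtain second-order accuracy for Lipschitz, orientation-independent drift and zero leakage (Theorem 4.10).

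Section 2 gives the model, and Section 3 the problem and our strategy. Section 4 contains the results and proofs. Section 5 revisits the example of [1], and Section 6 lists open questions.

**Notation.** We write $|v|$ for the Euclidean norm, $\hat v=v/|v|$, and $t_+=\max\{t,0\}$. For $v,v'\in\mathbb R^2$, we set $v\wedge v'=v_1v_2'-v_2v_1'$. The positive constants $c$ and $M$ may change from line to line. Differential inequalities hold almost everywhere. The parameters $\Omega_{\rm SO},\alpha_{\rm d},\Delta_{\rm LOS},\sigma_0,k_{\rm d}$ of [1] are written $\Omega,\alpha,\Delta,\sigma,k$.

## 2 Dynamical Model of Magnetic Helical Microswimmers

We use the resistive force model of [2] under the two hypotheses adopted in [1].

**H1)** The swimmer turns synchronously with the field when the commanded angular velocity $u$ satisfies $|u|\le\Omega$.

**H2)** The axis of the helix is parallel to $u$.

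Let $a_1$ and $a_2$ be the axial and transverse drag coefficients, and let $e_{11}>0$ be the advance per radian. The mobility matrix is $a_2^{-1}I+(a_1^{-1}-a_2^{-1})\hat u\hat u^\top$. Under a force $f$ and an ambient flow $v_{\rm f}$, the position therefore obeys

$$\dot p=e_{11}u+(b\cdot\hat u)\hat u+w,\qquad |u|\le\Omega,\tag{1}$$

where $b=(a_1^{-1}-a_2^{-1})f$ and $w=f/a_2+v_{\rm f}$. We set $U=e_{11}\Omega$ and assume throughout:

**H3)** $|b|\le U/2$.

**Remark 2.1.** The model analyzed in [1] is (1) with $b=0$ and an arbitrary signal $w(t)$, so H3 is no restriction there. In general, H3 holds if $a_1\le a_2\le2a_1$ and the swimmer can hover against $f$, that is, $|f|\le a_1U$.

## 3 Control Problem Formulation and Solution Strategy

Let $\mathcal P$ be the line through the origin with unit direction $\tau$. Let $F\in\mathbb R^{3\times m}$ have orthonormal columns perpendicular to $\tau$. We take $m=2$ for spatial motion. We take $m=1$ for planar motion, in which case all vectors lie in the plane spanned by $\tau$ and $F$. Define

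$$\varepsilon=F^\top p,\qquad d=F^\top w,\qquad b_\perp=F^\top b,\qquad b_\parallel=\tau\cdot b .$$

Thus $\varepsilon$ is the cross-track error and $d$ is the cross-track drift. For a unit vector $\xi\in\mathbb R^m$ and $r\ge0$, put

$$U_\xi=U-b_\perp\cdot\xi\in[U/2,3U/2],\qquad N(r\xi)=r/U_\xi .\tag{2}$$

We call $N(d)$ the *load*. If $b=0$, it equals $|d|/U$. If $v_{\rm f}=0$, the condition $N(d)<1$ reads $|F^\top f|<a_1U$.

**Straight-Line Path Following Control (LFC) Problem.** Using position measurements, and without knowing $e_{11}$, $b$ or $w$, generate a continuous input with $|u|\le\Omega$. The error $\varepsilon$ should converge to a neighborhood of zero that can be made arbitrarily small by tuning.

**Solution Strategy.**

- **Step 1:** We extend the law of [1] to three dimensions, with an integral gain whose inverse is a Jacobian.
- **Step 2:** We bound the state by a nonsmooth estimate that holds for all gains.
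- **Step 3:** We construct a strict Lyapunov function on the resulting set, and show that the load condition is sharp.
- **Step 4:** We treat general spatial drag and curved paths.

## 4 Path Following Control Problem Solution

### 4.1 Step 1: Guidance law and closed-loop dynamics

Fix $\alpha,\Delta,\sigma>0$ and $k\ge0$. Let $\theta\in\mathbb R^m$ be the integrator state, and put

$$y=\varepsilon+\theta,\qquad r=|y|,\qquad R=\sqrt{\Delta^2+r^2}.$$

The reference field is $\alpha(\Delta\tau-Fy)$. With a scalar weight and the nominal estimates of [1], the ODS input is its projection onto the ball $|u|\le\Omega$:

$$u=\min\{\alpha R,\Omega\}\,\frac{\Delta\tau-Fy}{R}.\tag{3}$$

This input is Lipschitz in $y$ and never vanishes. The integrator is

$$\dot\theta=H(y)\varepsilon-ky,\qquad H(y)=h(r)\,\hat y\hat y^\top+h_\perp(r)\,(I-\hat y\hat y^\top),\tag{4}$$

where $H(0)=h(0)I$ and

$$h(r)=k+\frac{\sigma\Delta}{\Delta^2+r^2},\qquad \frac1{h_\perp(r)}=\int_0^1\frac{d\lambda}{h(\lambda r)} .$$

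For $m=1$ and $\theta=\sigma s$, equation (4) becomes $\dot s=-ks+\Delta\varepsilon/((\varepsilon+\sigma s)^2+\Delta^2)$, which is the integrator of [1]. For $k=0$, the transverse gain is simply $h_\perp=\sigma\Delta/(\Delta^2+r^2/3)$.

In the state $x=(\varepsilon,y)$, the closed loop is

$$\dot\varepsilon=d-\phi(y),\qquad \dot y=d-\phi(y)+H(y)\varepsilon-ky,\tag{5}$$

with

$$\phi(y)=q(y)y,\qquad q=\frac{e_{11}\min\{\alpha R,\Omega\}+\beta}{R},\qquad \beta=b\cdot\hat u=\frac{b_\parallel\Delta-b_\perp\cdot y}{R}.$$

For a unit vector $\xi$, we write $\phi(r\xi)=\phi_\xi(r)\xi$.

The next lemma explains the choice of $h_\perp$: it makes $H$ an inverse Hessian. Such gains are familiar from mirror descent and natural adaptation laws [10].

**Lemma 4.1.** *The matrix $H$ is smooth, and $h\le h_\perp\le\min\{3h,h(0)\}$. Its inverse is the Jacobian of the diffeomorphism*

$$\eta(y)=\frac{y}{h_\perp(r)}=\hat y\int_0^r\frac{d\rho}{h(\rho)} .$$

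**Proof.** Both $h$ and $h_\perp$ are smooth functions of $r^2$, and they agree at $0$. Hence $(h-h_\perp)/r^2$ is smooth, and so is $H$. The bounds follow from $h(r)\le h(\lambda r)\le\min\{h(r)/\lambda^2,h(0)\}$ for $0<\lambda\le1$. The Jacobian of $\eta$ has radial eigenvalue $1/h\ge1/h(0)$ and tangential eigenvalue $1/h_\perp$. ∎

**Lemma 4.2.** *The following statements hold.*

*(a) $N$ is convex.*

*(b) $|\phi_\xi(r)-U_\xi|\le2U\Delta/r$ for $r\ge\Omega/\alpha$.*

*(c) Suppose that*

$$|b|<e_{11}\alpha\Delta .\tag{6}$$

*Then $q>0$. Let $0\le\nu<1$, and let $\bar d=\ell\xi$ with $\ell\ge0$ and $N(\bar d)\le\nu$. The equation $\phi(y)=\bar d$ has a unique solution $y^*=r^*\xi$, and*

$$r^*\le r_\nu:=\max\{\Omega/\alpha,\,4\Delta/(1-\nu)\}.$$

*For every $\bar r\ge r_\nu$ there is $c>0$, independent of $\ell$ and $\xi$, such that*

$$(\phi_\xi(r)-\ell)(r-r^*)\ge c(r-r^*)^2,\qquad 0\le r\le\bar r.\tag{7}$$

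Condition (6) is automatic if $b=0$. By H3, it also holds whenever $\alpha\Delta\ge\Omega$, a choice that needs no knowledge of $e_{11}$ or $b$.

**Proof.** (a) The case $m=1$ is clear. For $m=2$, use polar coordinates in which $N=r/\varrho(\vartheta)$, with $\varrho=U-B\cos\vartheta$ and $B=|b_\perp|$. Convexity is equivalent to $\varrho^{-1}+(\varrho^{-1})''\ge0$, and

$$\varrho^3\big(\varrho^{-1}+(\varrho^{-1})''\big)=U^2-3UB\cos\vartheta+2B^2\ge(U-B)(U-2B)\ge0 .$$

(b) Put $r=\Delta\tan\psi$, $S=\sin\psi$, $C=\cos\psi$ and $b_\xi=b_\perp\cdot\xi$, so that $\beta=b_\parallel C-b_\xi S$. For $r\ge\Omega/\alpha$ the input is saturated, and $\phi_\xi=(U+\beta)S$. Hence

$$\phi_\xi-U_\xi=-U(1-S)+C(b_\parallel S+b_\xi C).$$

Now use $1-S\le C\le\Delta/r$ and H3.

(c) We have $e_{11}\min\{\alpha R,\Omega\}>|b|\ge|\beta|$, so $q>0$. Where the input is unsaturated,

$$\partial_\psi\phi_\xi=e_{11}\alpha\Delta/C^2+b_\parallel\cos2\psi-b_\xi\sin2\psi\ge e_{11}\alpha\Delta-|b|>0 .$$

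Where it is saturated,

$$C\,\partial_\psi\phi_\xi=S(U_\xi-\phi_\xi)+(1-S)\big[U+(1+S)\beta\big]\ge S(U_\xi-\phi_\xi)+\tfrac U2(1-S)^2 .$$

The identity is checked by comparing the coefficients of $U$, $b_\parallel$ and $b_\xi$.

Thus, wherever $\phi_\xi\le U_\xi$, the one-sided derivatives of $\phi_\xi$ are positive, with a lower bound that is uniform in $\xi$ and in $r\le\bar r$. It follows that there is $r_\xi\in(0,\infty]$ such that $\phi_\xi$ is increasing and less than $U_\xi$ on $[0,r_\xi)$, and $\phi_\xi\ge U_\xi$ afterwards.

By (b), $\phi_\xi(r)>\nu U_\xi\ge\ell$ for $r>r_\nu$. This gives existence, uniqueness and the bound on $r^*$. For $r\le r_\xi$, inequality (7) follows from the derivative bound. For $r_\xi<r\le\bar r$, it follows from $\phi_\xi(r)-\ell\ge(1-\nu)U/2$. ∎

Under (6), the system (5) with $d\equiv\bar d$ and $N(\bar d)<1$ therefore has the unique equilibrium

$$x^*(\bar d)=(\varepsilon^*,y^*),\qquad \phi(y^*)=\bar d,\qquad\varepsilon^*=\frac{k\,y^*}{h(|y^*|)} .\tag{8}$$

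In particular, $\varepsilon^*=0$ when $k=0$.

### 4.2 Step 2: An anti-windup estimate

For use in Step 4, we allow the integrator to be slowed by a continuous factor $\mu(t)\ge1$:

$$\mu\dot\theta=H(y)\varepsilon-ky=(h-k)y-H(y)\theta .\tag{9}$$

**Lemma 4.3.** *Let $G$ be convex, positively homogeneous and $C^1$ away from $0$, with $|v|\le G(v)\le L|v|$. Let $\varepsilon$ be locally absolutely continuous, and let $\theta$ solve (9). Suppose that, for some $\delta>0$ and $r_0\ge8L^2\sigma\Delta/\delta$,*

$$\nabla G(y)\cdot\dot\varepsilon\le-\delta\quad\text{whenever }G(y)>r_0 .$$

*Then $W=\max\{G(y),r_0\}+3L|\theta|$ satisfies*

$$W(t)\le\max\Big\{5Lr_0,\;W(0)-c_1\int_0^t\frac{dt'}{\mu(t')}\Big\},\qquad c_1=\min\{\delta/2,\,r_0h(r_0)\}.\tag{10}$$

**Proof.** By (9) and Lemma 4.1,

$$\mu|\dot\theta|\le(h-k)r+3h|\theta|,\qquad \mu\tfrac{d}{dt}|\theta|\le(h-k)r-h|\theta| .$$

Suppose first that $G(y)>r_0$, so that $r>r_0/L$. Since $|\nabla G|\le L$, the terms in $|\theta|$ cancel in the estimate of $\dot W$. Using $(h-k)r\le\sigma\Delta/r$, we get

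$$\dot W\le-\delta+4L(h-k)r/\mu\le-\delta+4L^2\sigma\Delta/r_0\le-\delta/2 .$$

Suppose next that $G(y)\le r_0$ and $W>5Lr_0$. Then $r\le r_0$ and $|\theta|>4r_0/3$. The first term of $W$ has zero derivative at almost every such time. Hence

$$\mu\dot W\le3Lh(r)(r-|\theta|)\le-r_0h(r_0).$$

So $\dot W\le-c_1/\mu$ whenever $W>5Lr_0$, which proves (10). ∎

Note that $|\varepsilon|\le W$ and $|y|\le W$.

**Corollary 4.4.** *Let $b$ be constant, and let $\dot\varepsilon=d(t)-\phi(y)$ with $N(d(t))\le\nu<1$. Then Lemma 4.3 applies with $G=\frac{3U}2N$, $L=3$, $\delta=\frac{3U}4(1-\nu)$ and every sufficiently large $r_0$.*

**Proof.** Convexity and homogeneity give $\nabla N(y)\cdot d\le N(d)$ and $\nabla N(r\xi)\cdot\xi=1/U_\xi$. By Lemma 4.2(b), for $r\ge\Omega/\alpha$,

$$\nabla N(y)\cdot\dot\varepsilon\le\nu-\phi_\xi(r)/U_\xi\le\nu-1+4\Delta/r .$$

The right side is at most $-(1-\nu)/2$ for large $r$. ∎

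### 4.3 Step 3: Stability for arbitrary integral gains

In the coordinates $(\varepsilon,\eta)$, system (5) has the form of a vector Liénard system. We use the classical construction of an energy function plus a small cross term (see, e.g., [11]). A tilde denotes the deviation of a quantity from its value at $x^*$.

**Lemma 4.5.** *Let $b$ be constant and satisfy (6), and let $m=1$ or $b_\perp=0$. Fix $0\le\nu<1$ and $\bar r\ge r_\nu$. For each $\bar d$ with $N(\bar d)\le\nu$, there is a $C^1$ function $V$ such that, on $\{|y|\le\bar r\}$,*

$$c|\tilde x|^2\le V\le M|\tilde x|^2,\qquad|\nabla V|\le M|\tilde x|,\qquad\dot V\le-c|\tilde x|^2 .$$

*Here $\dot V$ is taken along (5) with $d\equiv\bar d$. The constants do not depend on $\bar d$.*

**Proof.** Put $\zeta(y)=y/h(r)$. We first show that

$$\tilde\phi\cdot\tilde\eta\ge c|\tilde y|^2,\qquad\tilde\phi\cdot\tilde\zeta\ge c|\tilde y|^2 .\tag{11}$$

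Both $\eta$ and $\zeta$ have the form $\chi(r\xi)=\chi_0(r)\xi$, with $\chi_0(0)=0$ and $\chi_0'\ge1/h(0)$. Write $y=r\xi$, $y^*=r^*\xi^*$ and $\bar d=\ell\xi^*$. Then

$$\tilde\phi\cdot\tilde\chi=(\phi_\xi(r)-\ell)\big(\chi_0(r)-\chi_0(r^*)\big)+\big(\phi_\xi(r)\chi_0(r^*)+\ell\chi_0(r)\big)(1-\xi\cdot\xi^*).$$

Since $q$ has a positive minimum on the ball, $\phi_\xi(r)\ge cr$ and $\ell\ge cr^*$. If the functions $\phi_\xi$ and $\phi_{\xi^*}$ coincide, then (7) gives the lower bound

$$c\big[(r-r^*)^2+2rr^*(1-\xi\cdot\xi^*)\big]=c|\tilde y|^2 .$$

Otherwise $m=1$ and $\xi=-\xi^*$. In that case the product equals $(\phi_\xi(r)+\ell)(\chi_0(r)+\chi_0(r^*))\ge c(r+r^*)^2$. This proves (11). Since $\eta$ is Lipschitz on the ball, (11) also gives $|\tilde\phi|\ge c|\tilde y|$.

Next we construct a potential. By Lemma 4.1, $H^{-1}\bar d=\nabla(\bar d\cdot\eta)$. The field $H^{-1}\phi=\phi/h$ is also a gradient, because it is either one-dimensional or radial with magnitude depending only on $r$. So there is a function $P$ with

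$$\nabla P=H^{-1}\tilde\phi,\qquad P(y^*)=0 .$$

Clearly $|\nabla P|\le M|\tilde y|$ and $P\le M|\tilde y|^2$. The map $\eta$ is bi-Lipschitz from the ball $|y|\le\bar r$ onto a ball. Hence the curve $y_\lambda=\eta^{-1}(\eta(y^*)+\lambda\tilde\eta(y))$, $0\le\lambda\le1$, stays in the first ball and satisfies $|y_\lambda-y^*|\ge c\lambda|\tilde y|$. By (11),

$$P(y)=\int_0^1\tilde\phi(y_\lambda)\cdot\tilde\eta(y_\lambda)\,\frac{d\lambda}\lambda\ge c|\tilde y|^2 .$$

Finally, since $\varepsilon^*=k\zeta(y^*)$, system (5) reads

$$\dot\varepsilon=-\tilde\phi,\qquad\dot\eta=\tilde\varepsilon-H^{-1}\tilde\phi-k\tilde\zeta .$$

As $\dot P=\tilde\phi\cdot\dot\eta$, the energy $E=\frac12|\tilde\varepsilon|^2+P$ satisfies

$$\dot E=-\tilde\phi^\top H^{-1}\tilde\phi-k\,\tilde\phi\cdot\tilde\zeta\le-c|\tilde y|^2 .$$

Moreover,

$$-\tfrac d{dt}(\tilde\varepsilon\cdot\tilde\eta)=\tilde\phi\cdot\tilde\eta-|\tilde\varepsilon|^2+\tilde\varepsilon\cdot(H^{-1}\tilde\phi+k\tilde\zeta)\le-\tfrac12|\tilde\varepsilon|^2+M|\tilde y|^2 .$$

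The function $V=E-c_2\,\tilde\varepsilon\cdot\tilde\eta$ has the required properties for small $c_2>0$. ∎

The following theorem is our main result. For the model of [1], where $b=0$, it places no condition on the gains.

**Theorem 4.6.** *Let $\alpha,\Delta,\sigma>0$, $k\ge0$ and $0\le\nu<1$. Let $b$ be constant and satisfy H3 and (6), and let $m=1$ or $b_\perp=0$. There are $c,M>0$ with the following property. For every measurable $d$ with $N(d(t))\le\nu$, every constant $\bar d$ with $N(\bar d)\le\nu$, and every initial state, the solution of (5) exists for all $t\ge0$ and satisfies*

$$|x(t)-x^*(\bar d)|\le M\rho_0\,e^{-c(t-M\rho_0)_+}+M\int_0^te^{-c(t-t')}|d(t')-\bar d|\,dt',\tag{12}$$

*where $\rho_0=|x(0)-x^*(\bar d)|$.*

*In particular, for constant $d$ with $N(d)<1$, the equilibrium (8) is globally asymptotically and locally exponentially stable. If also $k=0$, then $\varepsilon(t)\to0$.*

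**Proof.** Apply Corollary 4.4 with $\mu\equiv1$ and $r_0\ge3r_\nu$. Solutions are bounded, so they exist for all $t\ge0$. The set $K=\{W\le15r_0\}$ is forward invariant, and it is reached at a time $T\le W(x(0))/c_1$.

Take $V$ from Lemma 4.5 with $\bar r=15r_0$. The term $d-\bar d$ enters (5) additively, so $\dot V\le-cV+M\sqrt V\,|d-\bar d|$ for $t\ge T$. The comparison lemma applied to $\sqrt V$ gives

$$|\tilde x(t)|\le Me^{-c(t-T)}|\tilde x(T)|+M\int_T^te^{-c(t-t')}|d(t')-\bar d|\,dt',\qquad t\ge T.\tag{13}$$

If $x(0)\in K$, then $T=0$ and (12) follows.

Suppose that $x(0)\notin K$. By (8), $|\theta^*|\le|y^*|\le r_0/3$, so $W(x^*)\le4r_0$. Since $W$ is globally Lipschitz,

$$\tfrac{11}{15}W(x(0))\le W(x(0))-W(x^*)\le M\rho_0 .$$

Hence $T\le M\rho_0$, and $|\tilde x|\le4W(x(0))\le M\rho_0$ on $[0,T]$. Together with (13), this gives (12). ∎

The delay $M\rho_0$ in (12) cannot be removed, because $\dot\varepsilon$ is bounded under saturation. Without saturation it disappears, and the stability conclusions of [1] hold with no matrix inequality.

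**Corollary 4.7.** *Let $b=0$, $\Omega=\infty$ and $m\in\{1,2\}$. For all $\alpha,\Delta,\sigma,k>0$, estimate (13) holds with $T=0$ for every $\bar d$, every bounded measurable $d$ and every initial state. Thus (5) is globally exponentially stable for constant $d$, and ISS with linear gain.*

**Proof.** Here $\phi(y)=e_{11}\alpha y$ and $k\le h\le h_\perp\le h(0)$. Since $-rh'\le2h$, the map $\zeta$ is globally Lipschitz. All constants in the proof of Lemma 4.5 are therefore independent of $\bar r$ and $\bar d$. ∎

The load condition is sharp in the following sense.

**Proposition 4.8.** *Let $b$ and $d$ be constant.*

*(a) If $N(d)>1$, then for every choice of gains, (5) has solutions with $|\varepsilon|\to\infty$.*

*(b) Suppose that $b_\parallel=0$, which includes the case $b=0$. If $N(d)\ge1$, there is $g\ne0$ such that $g\cdot\dot\varepsilon\ge N(d)-1\ge0$ for every admissible input. Hence no controller solves the LFC problem from initial positions with $g\cdot\varepsilon(0)>0$.*

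**Proof.** (a) Write $d=\ell\xi$, where $\ell>U_\xi$. By Lemma 4.2(b), there are $\delta,r_1>0$ such that $\phi_\xi(r)\le\ell-\delta$ for $r\ge r_1$. Start from $\varepsilon=2r_1\xi$ and $\theta=0$. Both vectors remain in $\mathbb R\xi$, so we treat them as scalars. While $y>r_1$, we have $\dot\varepsilon\ge\delta$ and $\dot\theta\ge-h\theta$. Thus $\theta\ge0$ and $y\ge\varepsilon\ge2r_1$. These inequalities therefore persist for all time.

(b) By (1), $\dot p-w=\lambda n$, where $n$ is a unit vector along the helix axis. Orient $n$ so that $\lambda\ge0$. Then $\lambda\le U+b\cdot n$. Write $F^\top n=-S\xi$ with $0\le S\le1$. By H3,

$$\lambda S\le(U-S\,b_\perp\cdot\xi)S\le U_\xi .$$

So $\dot\varepsilon=d-v$ with $N(v)\le1$. For $g=\nabla N(d)$, we have $g\cdot d=N(d)$ and $g\cdot v\le N(v)\le1$. ∎

### 4.4 Step 4: Spatial drag and curved paths

If $m=2$ and $b_\perp\ne0$, the potential $P$ need not exist. We recover convergence by slowing the integrator while the motion is not planar. Replace (4) by (9), with

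$$\dot\mu=\kappa\,|\varepsilon\wedge\theta|,\qquad\mu(0)=1,\qquad\kappa>0.\tag{14}$$

Monotone gain reduction is an idea from adaptive low-gain integral control [12]. On planar motions $\mu\equiv1$, so the escaping solutions of Proposition 4.8(a) remain solutions.

**Theorem 4.9.** *Let $m=2$, $\alpha,\Delta,\sigma,\kappa>0$ and $k\ge0$. Let $b$ and $d$ be constant and satisfy H3, (6) and $N(d)<1$. Under (3), (9) and (14), for every $x(0)$, the gain $\mu$ is bounded and $x(t)\to x^*(d)$ exponentially. The constants may depend on $x(0)$.*

**Proof.** By Corollary 4.4, $x$ is bounded. Hence $\dot\mu$ is bounded, and the solution exists for all $t\ge0$. Along it, $q$ and $h_\perp$ have positive lower bounds.

*Boundedness of $\mu$.* Let the subscript $o$ denote orthogonal projection onto the complement of $\mathbb Rd$. This projection is the identity if $d=0$. Then

$$\mu\dot\theta_o=jy_o-h_\perp\theta_o,\qquad\dot y_o=-qy_o+\dot\theta_o,\qquad j=h-k+\frac{h_\perp-h}{r^2}\,y\cdot\theta,\tag{15}$$

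and $j$ is bounded. For $Q=|y_o|^2+|\theta_o|^2$, Young's inequality gives

$$\tfrac12\dot Q\le-\Big(q-\frac M\mu\Big)|y_o|^2-\frac{h_\perp}{2\mu}|\theta_o|^2 .$$

Suppose that $\mu\to\infty$. Then $\frac d{dt}\sqrt Q\le-c\sqrt Q/\mu$ for large $t$. On the other hand, $\dot\mu=\kappa|y\wedge\theta|\le M\sqrt Q$. So $\log\mu+(M/c)\sqrt Q$ is eventually nonincreasing, a contradiction. Thus $\mu$ has a finite limit $\mu_\infty$.

*Convergence.* The system in $(x,\mu)$ is autonomous. The omega-limit set of our solution consists of bounded orbits, defined for all real times, on which $\mu\equiv\mu_\infty$ and hence $\varepsilon\wedge\theta\equiv0$. On such an orbit, $\varepsilon$, $\theta$ and $y$ are collinear. Therefore

$$\mu_\infty\dot\theta=(h-k)\varepsilon-k\theta,\qquad0=\tfrac d{dt}(\varepsilon\wedge\theta)=d\wedge\theta .$$

If $d\neq0$, the second identity gives $\theta\in\mathbb Rd$ at all times. The first then gives $\varepsilon\in\mathbb Rd$, since $h>k$. If $d=0$, the vectors $\varepsilon$ and $\theta$ remain on any line through the origin that contains them at one time.

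In both cases the orbit solves the planar system (5) with gains $\sigma/\mu_\infty$ and $k/\mu_\infty$, and with $b$ projected onto the plane of motion. That system satisfies the hypotheses of Theorem 4.6 and has the same equilibrium (8). Applying (12) from initial times tending to $-\infty$ shows that the orbit is $x^*$. Hence $x(t)\to x^*$.

*Rate.* The coefficient matrix of the linear system (15), in the variables $(y_o,\theta_o)$, converges to

$$\begin{bmatrix}-q+j/\mu_\infty&-h_\perp/\mu_\infty\\ j/\mu_\infty&-h_\perp/\mu_\infty\end{bmatrix},$$

evaluated at $x^*$. There $j=(1-k/h)h_\perp\le h_\perp$. The trace is negative and the determinant is $qh_\perp/\mu_\infty>0$, so the limit is Hurwitz. Hence $Q$ and $\mu_\infty-\mu$ decay exponentially.

This finishes the proof if $d=0$. Otherwise, the components along $d$ solve the planar system above with an exponentially decaying perturbation. The function $V$ of Lemma 4.5 then gives their exponential convergence. ∎

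We now return to the fixed-gain law (3)–(4) and let the path be a unit-speed $C^3$ curve $\pi:\mathbb R\to\mathbb R^3$ with curvature at most $\varkappa$. Put $\tau=\pi'$, and let $F(z)$ be a parallel normal frame [13], so that $F'=-\tau\tau'^\top F$. While $\varkappa|\varepsilon|<1$, an initial representation $p=\pi(z)+F(z)\varepsilon$ continues uniquely along the motion. Differentiation gives

$$\dot\varepsilon=F^\top\dot p,\qquad\dot z=\frac{\tau\cdot\dot p}{1-\tau'\cdot F\varepsilon}.\tag{16}$$

With $\tau(z)$ and $F(z)$ used in (3), the closed loop is again (5), now with time-varying $d$, $b_\perp$ and $b_\parallel$.

**Theorem 4.10.** *Let $b(t)$ and $w(t)$ be measurable, with H3 and $|b+w|\le U-\gamma$ for some $\gamma>0$. Put*

$$r_0=\max\{\Omega/\alpha,\;4U\Delta/\gamma,\;16\sigma\Delta/\gamma\}.$$

*Suppose that $\theta(0)=0$ and $\varkappa\max\{5r_0,|\varepsilon(0)|\}<1$.*

*(a) The solution exists for all $t\ge0$, and*

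$$|\varepsilon(t)|\le\max\{5r_0,\;|\varepsilon(0)|-c_1t\},\qquad c_1=\min\{\gamma/4,\,r_0h(r_0)\}.$$

*For a straight line, the weaker condition $|b_\perp+d|\le U-\gamma$ suffices for this bound.*

*(b) Suppose also that $b=0$, $k=0$, $\alpha=\Omega/\Delta$, $10\varkappa r_0\le1$, and that $w$ is $\ell_w$-Lipschitz. Put $\Lambda=\ell_w+4\varkappa U^2$ and $v^\star=\tau\cdot w+\sqrt{U^2-|d|^2}$. Then $v^\star\ge\gamma$, and*

$$\limsup_{t\to\infty}|\varepsilon|\le M\Lambda\Delta^2,\qquad\limsup_{t\to\infty}|\tau\cdot\dot p-v^\star|\le M\Lambda\Delta,\qquad\limsup_{t\to\infty}|\dot u|\le M\Lambda\Omega,$$

*where $M$ depends only on $U$, $\gamma$ and $\sigma$.*

**Proof.** (a) For $y=r\xi$ with $r>r_0$, Lemma 4.2(b) gives

$$\xi\cdot\dot\varepsilon\le\xi\cdot(d+b_\perp)-U+2U\Delta/r\le-\gamma/2 .$$

Apply Lemma 4.3 with $G=|\cdot|$, $L=1$, $\delta=\gamma/2$ and $\mu\equiv1$. Since $W(0)=\max\{|\varepsilon(0)|,r_0\}$, the bound follows. It keeps the denominator in (16) away from zero, so the solution is global.

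(b) After a finite time, $\varkappa|\varepsilon|\le1/2$. From then on $|\dot z|\le4U$, and $d=F^\top w$ is $\Lambda$-Lipschitz.

Rescale $x$ and $t$ by the factor $1/\Delta$. System (5) becomes the system with $\phi=Uy/\sqrt{1+r^2}$ and $h=\sigma/(1+r^2)$, and the drift becomes $\Lambda\Delta$-Lipschitz. For each fixed $t$, apply (12) to this system with $\nu=1-\gamma/U$ and $\bar d=d(t)$. The first term tends to zero, because the equilibria form a bounded set. The integral is at most $\Lambda\Delta/c^2$. In the original variables,

$$\limsup_{t\to\infty}|x(t)-x^*(d(t))|\le M\Lambda\Delta^2 .$$

Since $\varepsilon^*=0$, this is the first estimate.

Next, $\tau\cdot\dot p=\tau\cdot w+U\Delta/R$. This expression is $(U/\Delta)$-Lipschitz in $y$ and equals $v^\star$ at $y^*$, which gives the second estimate. The third follows from

$$|\dot y|\le(U+\sigma)|x-x^*|/\Delta,\qquad|\dot u|\le\Omega\big(|\dot y|/\Delta+\varkappa|\dot z|\big),\qquad\varkappa|\dot z|\le\Lambda/U .$$

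Finally, $U^2-|d|^2\ge(|w|+\gamma)^2-|d|^2\ge(|\tau\cdot w|+\gamma)^2$, so $v^\star\ge\gamma$. ∎

**Remark 4.11.** With $\alpha=\Omega/\Delta$ and $\sigma$ fixed, the bound $5r_0$ is proportional to $\Delta$. For $b=0$, Theorem 4.10(a) and Proposition 4.8(b) therefore show that the LFC problem is solvable for all drifts with $|d(t)|\le d^*$ if and only if $d^*<U$. In part (b), $v^\star$ is the largest speed at which any admissible input can move the swimmer tangentially to the path. The ultimate bound on $\dot u$ does not grow as $\Delta\to0$, which matters for H1 and H2 in practice.

## 5 Numerical Example

We evaluate our formulas on the example of [1]; no new simulation is reported. In SI units, the data are $e_{11}=9.3\times10^{-5}$, $\alpha=600$, $\Delta=7.5\times10^{-4}$, $\sigma=0.01$, $k=0.15$ and $\Omega=2\pi\cdot2.8$.

Proposition 4.3 of [1] requires a positive definite matrix $\mathbf P=(p_{ij})$ with

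$$\lambda_{\min}(\Gamma)>\frac{p_{12}+\sqrt{p_{12}^2+p_{22}^2}}{\Delta},\qquad\Gamma=-A^\top\mathbf P-\mathbf PA,\qquad A=-\begin{bmatrix}\alpha&\alpha\sigma\\0&k\end{bmatrix}.$$

We have $\lambda_{\min}(\Gamma)\le\Gamma_{22}=2(\alpha\sigma p_{12}+kp_{22})$. By the Cauchy–Schwarz inequality, the requirement implies

$$(1-2\alpha\sigma\Delta)^2+(2k\Delta)^2>1 .$$

For these data the left side is about $0.982$, and it remains below $1$ if $\alpha$ is replaced by $e_{11}\alpha$. So no such matrix exists. The initial error of $40$ mm also saturates the input.

Theorem 4.6, with $b=0$, does apply. The error of $0.79$ mm reported in [1] for $\alpha=1200$ without integral action corresponds to $|d|\approx0.088$ mm/s, well below $U\approx1.64$ mm/s. For the ILOS gains above, (8) gives $|y^*|\approx1.58$ mm and $|\varepsilon^*|\approx0.091$ mm, and (3) gives a steady rotation of $0.167$ Hz. The values reported in [1] are $0.09$ mm and $0.17$ Hz. The residual error is thus explained by the leakage, and setting $k=0$ removes it without loss of stability.

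## 6 Concluding Remarks and Future Research Directions

On the model of [1], the saturated ILOS law is stable for all gains and tolerates every drift bound that any controller can tolerate. The matrix gain (4) preserves this property for lines in three dimensions.

Several questions remain open. We do not know whether the adaptation (14) is needed when $m=2$ and $b_\perp\ne0$, and we have not proved an ISS estimate for the adaptive law. When $b_\parallel\ne0$, the threshold $N(d)=1$ is shown to be sharp only for the laws studied here, and the case of equality is not settled. All results rely on H1, H2 and continuous position measurements. Sampling, delay or a lag in the helix axis should be expected to reintroduce bounds on the gains.

## References

[1] A. Mohammadi and M. W. Spong, "Integral line-of-sight path following control of magnetic helical microswimmers subject to step-out frequencies," arXiv:2104.14241, 2021.

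[2] A. W. Mahoney, J. C. Sarrazin, E. Bamberg and J. J. Abbott, "Velocity control with gravity compensation for magnetic helical microswimmers," *Advanced Robotics*, vol. 25, 2011.

[3] E. Børhaug, A. Pavlov and K. Y. Pettersen, "Integral LOS control for path following of underactuated marine surface vessels in the presence of constant ocean currents," *IEEE Conf. Decision and Control*, pp. 4984–4991, 2008.

[4] W. Caharija *et al.*, "Integral line-of-sight guidance and control of underactuated marine vehicles: Theory, simulations, and experiments," *IEEE Trans. Control Syst. Technol.*, vol. 24, pp. 1623–1642, 2016.

[5] M. S. Wiig, K. Y. Pettersen and T. R. Krogstad, "Uniform semiglobal exponential stability of integral line-of-sight guidance laws," *IFAC-PapersOnLine*, vol. 48, no. 16, pp. 61–68, 2015.

[6] T. I. Fossen and A. P. Aguiar, "A uniform semiglobal exponential stable adaptive line-of-sight (ALOS) guidance law for 3-D path following," *Automatica*, vol. 163, 111556, 2024.

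[7] E. M. Coates and T. I. Fossen, "A spherical amplitude-phase formulation for 3-D adaptive line-of-sight (ALOS) guidance with USGES stability guarantees," arXiv:2505.08344, 2025.

[8] H. M. Schmidt-Didlaukies, E. A. Basso and K. Y. Pettersen, "Input-to-state stable integral line-of-sight guidance for curved paths with anti-windup guarantees," *IEEE Control Systems Letters*, vol. 8, pp. 730–735, 2024.

[9] Z. Qi *et al.*, "Robust 3-D path following control framework for magnetic helical millirobots subject to fluid flow and input saturation," *IEEE Trans. Cybernetics*, 2024.

[10] N. M. Boffi and J.-J. E. Slotine, "Implicit regularization and momentum algorithms in nonlinearly parameterized adaptive control and prediction," arXiv:1912.13154.

[11] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.

[12] H. Logemann and E. P. Ryan, "Time-varying and adaptive integral control of infinite-dimensional regular linear systems with input nonlinearities," *SIAM J. Control Optim.*, vol. 38, 2000.

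[13] R. L. Bishop, "There is more than one way to frame a curve," *Amer. Math. Monthly*, vol. 82, pp. 246–251, 1975.
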